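# A CUTTING PLANE METHOD FOR CONTRACTIONS AND QUASI VARIATIONAL INEQUALITIES WITH CONVEX VALUES OF BOUNDED DIAMETER

Claude

*Autonomous unpublished manuscript*

*The standard iterations for a multivalued contraction with constant $\theta$ need a number of steps proportional to $1/(1-\theta)$. We show that in the Euclidean space $\mathbb R^d$ this factor can be replaced by a power of its logarithm, provided that the values are convex and have diameter at most $w$. A randomized algorithm, which only maximizes linear functions over the values, reduces the residual from $r$ to $\delta$ at a cost polynomial in $d$, $w/\delta$, $\log\frac1{1-\theta}$ and $\log(2+r/\delta)$. The result holds more generally for Lipschitz operators with such values that are strongly monotone in the relaxed sense, with polylogarithmic dependence on the condition number. Through the Wiener-Hopf equations, it applies to multivalued extended general quasi variational inequalities, when their implicit projection step is available as an oracle.*

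**Keywords:** Quasi variational inequalities; Multivalued contractions; Ellipsoid method; Oracle complexity; Wiener-Hopf equations.

**MSC2020:** 49J40, 47H04, 65K15, 90C60.

## 1. Introduction

Many existence theorems for multivalued variational inequalities rest on the fixed point theorem of Nadler [13]. Noor, Noor, Khan and Ghiura [14] used this approach for multivalued extended general quasi variational inequalities. They reduced the problem to a multivalued contraction with constant $\theta<1$, proposed projection and Wiener-Hopf iterations, and asked how these compare with other methods. Such iterations are guaranteed to halve the residual only after about $1/(1-\theta)$ steps. If the cost may not depend on the dimension, no deterministic method improves this order, even for single valued maps; see Park and Ryu [15].

For single valued contractions of $\mathbb R^d$, cutting planes do exponentially better. Sikorski, Tsay and Woźniakowski [17] and Huang, Khachiyan and Sikorski [11] obtained methods whose cost is polynomial in $d$ and in the logarithms of the other parameters. Query bounds of this kind are now known for all $\ell_p$ norms [6, 10]. Anagnostides et al. [2] treated variational inequalities that have a Minty solution. In all these works, each evaluation excludes a region that cannot contain one fixed target.

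Much less is known for multivalued maps. Beyn and Rieger [4] and Rieger and Weth [16] gave iterations for relaxed one-sided Lipschitz inclusions with condition number below $2$. As noted in [16], one cannot count on a monotone selection to which a single valued method could be applied. Vlatakis-Gkaragkounis and Xiong [18] proved that a computational form of Nadler's theorem, with the metric as part of the input, is CLS-complete. The difficulty for cutting planes is that a Minty solution need not exist. If the values have diameter $w$, the cuts carry an error proportional to $w$, and they lose their meaning once the residual is of that size.

In this paper, we show that this barrier can be passed when the values are convex. For every $\gamma>0$, the residual can be brought below $\gamma w$ at a cost polynomial in $d$, $1/\gamma$ and the *logarithms* of the condition number and of the relative initial residual. We know of no earlier bound of this kind for multivalued operators. Our bound is polynomial, not logarithmic, in $w/\delta$. Its degree is very large, so the result concerns complexity and is not a practical method.

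We use cuts only to find an ellipsoid on which the operator is bounded. An average over this ellipsoid is then solved by descent, and the solution is continued while the averaging shrinks. Several ingredients are known: shallow cuts [9], smoothing by averaging [8] and recursive regularization [1]. Least norm steps, and the application of Kakutani's theorem to a restricted selection, come from [4]. Treating the parameters of an average as additional unknowns is familiar from variational inference [5].

Section 2 formulates the problem. Section 3 contains an existence result that replaces the missing Minty solution. Section 4 gives the algorithm and the main result, Theorem 4.1. Section 5 applies it to the problem of [14].

## 2. Formulation and Basic Results

We write $|\cdot|$ for the Euclidean norm, $B(x,\varrho)$ for closed balls, $\mathbb B=B(0,1)$, and $M$ for the Hausdorff metric. For a compact set $Y$, let $|Y|=\max_{y\in Y}|y|$. The letter $C$ denotes absolute constants.

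Let $T$ have nonempty compact convex values in $\mathbb R^d$, and put $\sigma_T(x,p)=\max_{y\in T(x)}\langle y,p\rangle$. We consider the problem of finding $x$ such that

$$\operatorname{dist}(0,T(x))\le\delta. \tag{1}$$

**Definition 2.1.** *The operator $T$ is relaxed monotone with modulus $\alpha\ge0$ if*

$$\sigma_T(x+p,p)\ge\sigma_T(x,p)+\alpha|p|^2\qquad\text{for all }x,p.$$

This is the relaxed one-sided Lipschitz condition [7] for $-T$. It asks that each value at $x$ be monotonically related to *some* value at $x+p$.

**Assumption 2.1.** *The operator $T$ is defined on $\mathbb R^d$, has nonempty compact convex values, and is relaxed monotone with modulus $\alpha$. For all $x,x'$,*

$$M(T(x),T(x'))\le L|x-x'|,\qquad \operatorname{diam}T(x)\le w,\qquad \operatorname{dist}(0,T(0))\le r.$$

Two special cases are the following.

I. If $F$ is a $\theta$-contraction for $M$ with compact convex values of diameter at most $w$, then $T=I-F$ satisfies Assumption 2.1 with $\alpha=1-\theta$ and $L=2$. Problem (1) becomes $\operatorname{dist}(x,F(x))\le\delta$.

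II. If $w=0$ and $\alpha>0$, then (1) is a Lipschitz, strongly monotone equation.

The constants $\alpha,L,w,r$ are known to the algorithm. An *oracle call* at $(x,p)$ returns a maximizer of $\langle\cdot,p\rangle$ over $T(x)$. The *cost* counts oracle calls and elementary operations. These are real arithmetic, comparisons, square roots of positive definite matrices, and uniform draws from $\mathbb B$.

The expectation of a bounded random compact convex set is the set of expectations of its measurable selections. It is compact and convex, and its support function is the expected support function [3, Chapter 8].

**Lemma 2.1** ([9, Section 3.3]). *Let $d\ge2$, $E=b+A\mathbb B$ with $A$ invertible, and $y\ne0$. One can compute an ellipsoid that contains*

$$\{v\in E:\langle y,v-b\rangle\le |A^Ty|/(d+1)\}$$

*and has volume at most $e^{-1/(Cd^3)}\operatorname{vol}E$.*

**Lemma 2.2.** *Let $G$ have nonempty compact convex values, be relaxed monotone with modulus $\mu$, and be $\Lambda$-Lipschitz for $M$ on $B(x,\ell)$. Let $m\ne0$ be the least norm point of $G(x)$. If $\tilde p$ is a unit vector with $|\tilde p+m/|m||\le\zeta$, then*

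$$\operatorname{dist}(0,G(x+\ell\tilde p))\le\max\Big\{0,\ |m|-\ell\Big(\mu-\Lambda\zeta-\frac{\Lambda^2\ell}{2|m|}\Big)\Big\}.$$

*Proof.* Let $p$ be a unit vector and $\kappa=|p+m/|m||$. Then $\sigma_G(x,p)\ge\langle m,p\rangle=-|m|+|m|\kappa^2/2$. Hence

$$\sigma_G(x+\ell\tilde p,p)\ge\sigma_G(x+\ell p,p)-\Lambda\ell(\zeta+\kappa)\ge-|m|+\mu\ell-\Lambda\ell\zeta+\tfrac12|m|\kappa^2-\Lambda\ell\kappa .$$

The last two terms sum to at least $-\Lambda^2\ell^2/(2|m|)$. Finally, the distance from $0$ to a compact convex set is the positive part of $\max_{|p|=1}(-\sigma(p))$, where $\sigma$ is its support function. □

## 3. Existence Theory

Let $|\cdot|_*$ be a norm induced by an inner product. We call an operator $S$ on $\mathbb R^d$ *thin* if it is continuous for $M$, has nonempty compact convex values of diameter at most $1$, and satisfies

$$\sigma_S(x+p,p)\ge\sigma_S(x,p)+|p|_*^2 . \tag{2}$$

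For $y\in S(x)$ and $y'\in S(x')$, it follows that

$$\langle y-y',x-x'\rangle\ge|x-x'|_*^2-|x-x'|. \tag{3}$$

For a suitable zero of $S$, the error term in (3) is small near any prescribed point.

**Theorem 3.1.** *Let $S$ be thin. For every $z$ there is a point $s$ with $0\in S(s)$ and*

$$|x-s|_*^2\le\langle y,x-s\rangle+|x-z|\qquad\text{for all }x\text{ and all }y\in S(x). \tag{4}$$

*Proof.* Let $\Psi(x)$ be the set of maximizers of $\langle\cdot,x-z\rangle$ over $S(x)$. This map is upper semicontinuous with nonempty compact convex values. By (2), $\langle y,x-z\rangle>0$ for $y\in\Psi(x)$ when $x$ lies on the boundary of a large ball $Z$ centred at $z$.

Apply Kakutani's theorem to $(x,y)\mapsto\{P_Z(x-y)\}\times\Psi(x)$ on the product of $Z$ and a ball containing $S(Z)$. We obtain $s=P_Z(s-y)$ with $y\in\Psi(s)$. The boundary inequality forces $y=0$.

Thus $\sigma_S(s,s-z)=0$ and $S(s)\subset\mathbb B$, so that $\sigma_S(s,s-x)\le|x-z|$. On the other hand, (2) gives $\sigma_S(s,s-x)\ge\langle y,s-x\rangle+|s-x|_*^2$ for $y\in S(x)$. □

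**Lemma 3.1.** *Let $S$ be thin, let $|S|\le H$ on $B(v,\varrho)$ with $H\ge1$, and let $y\in S(x)$. Then*

$$\varrho|y|\le\langle y,x-v\rangle+2H(|x-v|+\varrho). \tag{5}$$

*If $x\in[v,x']$ and $y'\in S(x')$, then*

$$\varrho|y|\le(|y'|+3H)(|x-v|+\varrho). \tag{6}$$

*Proof.* For $y\ne0$, put $v'=v+\varrho y/|y|$. By (3), $\langle y,v'-x\rangle\le2H|v'-x|$, which gives (5). If $x\in[v,x']$, then $\langle y,x-v\rangle\le(|y'|+1)|x-v|$. This follows from (3) when $x\ne x'$, and from the diameter bound when $x=x'$. Now (5) gives (6). □

## 4. Iterative Methods

Let Assumption 2.1 hold with $\alpha>0$. We may assume $d\ge2$, by adding a coordinate if necessary, and $w\ge\delta$, by increasing $w$. Replacing $T(x)$ by $w^{-1}T(wx/L)$, we arrange that

$$w=L=1,\qquad \alpha\le1,\qquad\delta\le1.$$

Put $K=8(d+1)\sqrt d$ and $D=(r+6)/\alpha$. For a sufficiently large absolute constant $C_0$, let $Q$ be the least integer such that

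$$Q\ge C_0(K^5+J/\delta),\qquad\text{where } J=\lceil\log_2(D^2Q^{13})\rceil .$$

Then $Q$ is bounded by a polynomial in $d$, $1/\delta$ and $\log D$. We set

$$n=J+5,\qquad a=\varepsilon=Q^{-4},\qquad\lambda=Q^{-13},\qquad\tau=Q^{-30}.$$

Note that $d,n\le Q$, and that $Q$ exceeds any absolute constant that we need.

### I. Frames

A pair $(b,A)$, with $A$ invertible, is an *$R$-frame* for a set $\Sigma$ if

$$\|A\|\le R,\qquad\Sigma\subset b+KA\mathbb B,\qquad|A^TT(x)|\le23R\quad\text{for }x\in b+A\mathbb B .$$

**Algorithm 4.1.** *Given $(b',A')$, $z$ and $R$, put $Z=(b'+KA'\mathbb B)\cap B(z,3R)$. Start with $(b,\hat A)=(b',KA')$. Examine the $2d$ test points $b\pm\hat Ae_l/(2d+2)$.*

*(i) If a test point $x$ lies outside $Z$, take $y\ne0$ with $\langle y,v-x\rangle\le0$ for all $v\in Z$.*

*(ii) Otherwise obtain one value $y\in T(x)$ at each test point $x$. Look for one with $|\hat A^Ty|\ge62(d+1)R$.*

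*If such a vector $y$ is found in (i) or (ii), update $(b,\hat A)$ by Lemma 2.1 and repeat. If none is found, return $(b,A)$ with $A=\hat A/K$.*

**Lemma 4.1.** *Let $\Sigma\subset B(z,2R)$ be nonempty, with $\operatorname{dist}(0,T(x))\le5$ on $\Sigma$. Let $(b',A')$ be a $2R$-frame for $\Sigma$. Then Algorithm 4.1 stops after $O(d^4\log d)$ updates and returns an $R$-frame for $\Sigma$. Moreover,*

$$b+4A\mathbb B\subset Z,\qquad\|A'^{-1}A\|\le K/4,\qquad\|A^{-1}A'\|\le46K(K+1). \tag{7}$$

*Proof.* Fix $s\in\Sigma$ and put $\vartheta=1/(46(K+1))$. The set

$$\Sigma'=\Sigma\cup\big((1-\vartheta)s+\vartheta(b'+A'\mathbb B)\big)$$

lies in $Z$, because each point of $b'+A'\mathbb B$ is within $2(K+1)R$ of $s$.

Let $x\in Z$ and $y\in T(x)$. Relaxed monotonicity gives $\langle y,v-x\rangle\le\sigma_T(v,v-x)$. For $v\in\Sigma$ this is at most $30R$, since $|T(v)|\le6$ and $|v-x|\le5R$. For $v\in b'+A'\mathbb B$ it is at most $46(K+1)R$. Hence $\langle y,v-x\rangle\le31R$ on $\Sigma'$.

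In both cases (i) and (ii), it follows that $\langle y,v-b\rangle\le|\hat A^Ty|/(d+1)$ on $\Sigma'$. So every ellipsoid of the algorithm contains $\Sigma'$. Its volume stays at least $(\vartheta/K)^d$ times the initial volume, which bounds the number of updates. The inclusion $\Sigma'\subset b+KA\mathbb B$ also gives the last bound in (7).

At termination, the convex hull of the test points lies in $Z$ and contains $b+4A\mathbb B$. This gives the rest of (7), and $\|A\|\le R$. Let $x\in b+A\mathbb B$ and $y\in T(x)$. For a test point $x'$ with returned value $y'$, we have $x'-x\in\hat A\mathbb B/(d+1)$. By (3),

$$\langle y,x'-x\rangle\le\langle y',x'-x\rangle+|x'-x|\le62R+6R .$$

The hull contains $x+3A\mathbb B$, so $3|A^Ty|\le68R$. □

### II. Continuation of averages

Let $\xi$ be uniform on $\mathbb B$. For a thin operator $S$, points $z,c$ and a positive definite matrix $B$, define

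$$\bar S(z;c,B)=\sum_{i=1}^n2^{-i}(1+i\tau)\,\mathbb E\,S\big(z+i\tau(z-c-B\xi)\big). \tag{8}$$

The geometric weights will ensure that, wherever this average has a small element, no sample of it is very large. We call $(z,c,B)$ *balanced* for $S$ if

$$|z|\le K+2,\qquad|c|\le\tfrac12,\qquad\tfrac a2I\preceq B\preceq2aI,\qquad\operatorname{dist}(0,\bar S(z;c,B))\le\lambda(K+3).$$

Given a triple $(z^0,c^0,B^0)$, put

$$c^t=(1-t)c^0,\qquad B^t=(1-t)B^0+taI,\qquad\beta^t=c^t+B^t\xi .$$

We treat $t$ as an additional unknown. For $\omega=(z,t)$ and $v=(p,q)$ in $\mathbb R^{d+1}$, let

$$X_i(\omega,\xi)=(1+i\tau)z-i\tau\beta^t,\qquad D_i(\xi)v=(1+i\tau)p-i\tau q(\beta^1-\beta^0).$$

Thus $X_i$ is affine in $\omega$ with linear part $D_i$. Give $\mathbb R^{d+1}$ the inner product with norm

$$\|v\|^2=Q^3\big(\lambda|p|^2+\tfrac14|p|_*^2\big)+q^2 .$$

Let $G(\omega)$ be the compact convex set whose support function, for this inner product, is

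$$\sigma_G(\omega,v)=Q^3\Big(\sum_{i=1}^n2^{-i}\,\mathbb E\,\sigma_S\big(X_i(\omega,\xi),D_i(\xi)v\big)+\lambda\langle z,p\rangle\Big)+(t-1)q. \tag{9}$$

**Algorithm 4.2.** *Start at $\omega_0=(z^0,0)$. At $\omega_k=(z,t)$, compute a point $\tilde m$ within $Q^{-84}$ of the least norm point of $G(\omega_k)$. If $\|\tilde m\|\le Q^{-12}/2$, return $(z,c^t,B^t)$. Otherwise put*

$$\omega_{k+1}=\omega_k-Q^{-150}\,\tilde m/\|\tilde m\| .$$

**Lemma 4.2.** *Let $S$ be thin with $|\cdot|_*\le|\cdot|$. Suppose that:*

*(H1) $|S(x)|\le2^n(1+|x|)$ for all $x$, and all zeros of $S$ lie in $K\mathbb B$;*

*(H2) $|z^0|,|c^0|\le Q$ and $(a/Q)I\preceq B^0\preceq aQI$;*

*(H3) $|S|\le Q$ within distance $1/Q$ of the segment $[c^0,0]$;*

*(H4) $\operatorname{dist}(0,\bar S(z^0;c^0,B^0))\le\lambda Q$.*

*Then Algorithm 4.2 returns a balanced triple $(z,c,B)$, and $S$ has a zero $s$, such that*

$$|z-z^0|_*\le1/Q,\qquad|z-s|_*\le1/Q .$$

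*The algorithm can be implemented with failure probability at most $\pi$ at a cost polynomial in $Q$ and $\log(1/\pi)$.*

*Proof.* **Step 1: the operator $G$.** We have $|\beta^1-\beta^0|\le2Q$, and

$$|p|\le Q^5\|v\|,\qquad|p|_*\le2Q^{-3/2}\|v\|,\qquad|D_i(\xi)v|\le3Q^5\|v\|. \tag{10}$$

Also $|D_iv|_*^2\ge\frac12|p|_*^2-(2Qn\tau)^2q^2$, and the weights $2^{-i}$ sum to a number in $[\frac12,1]$. By (2), $G$ is therefore relaxed monotone with modulus $1-\varepsilon$.

The elements $g\in G(\omega)$ correspond to measurable selections $y_i\in S(X_i(\omega,\xi))$. Put

$$\bar y=\sum_i2^{-i}(1+i\tau)\mathbb Ey_i,\qquad e=-Q^3\sum_i2^{-i}i\tau\,\mathbb E\langle y_i,\beta^1-\beta^0\rangle .$$

Then $\bar y$ ranges over $\bar S(z;c^t,B^t)$. Duality of norms gives

$$\max\big\{Q^{3/2}|\bar y+\lambda z|,\ |t-1+e|\big\}\le\|g\|\le Q^8|\bar y+\lambda z|+|t-1+e|. \tag{11}$$

**Step 2: all samples are bounded.** Call $\omega=(z,t)$ *admissible* if $|z|\le3Q^5$, $-Q^{-3}\le t\le1+Q^{-3}$, and some selection has $|\bar y|\le1$. Fix such a point and selection, and write $c=c^t$, $B=B^t$. Let $\mathcal N$ be the ball of radius $Q^{-40}$ about $\omega$. We claim that

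$$2^{-i}\big|S(X_i(\omega',\xi))\big|\le Q^{14}\qquad\text{for all }\omega'\in\mathcal N,\ \xi\in\mathbb B,\ 1\le i\le n. \tag{12}$$

By (H2) and (H3), $|S|\le Q$ on $B(c,1/(2Q))$. For every parameter $t'$ that occurs in $\mathcal N$, the spectrum of $B^{t'}$ lies in $[a/(2Q),2aQ]$. We have

$$X_i(\omega,\xi)-c=(1+i\tau)(z-c)-i\tau B\xi,\qquad|i\tau B\xi|\le1/(4Q).$$

Hence (5) gives $|y_i|/(4Q)\le(1+i\tau)\langle y_i,z-c\rangle+CQ^6$. Taking expectations, summing and using $|\bar y|\le1$, we obtain

$$\sum_i2^{-i}\mathbb E|y_i|\le CQ^7 . \tag{13}$$

Put $m_i=c+(1+i\tau)(z-c)$. For $\omega'\in\mathcal N$ and $\xi\in\mathbb B$, the point $x=X_i(\omega',\xi)$ satisfies

$$|x-m_i|\le2aQn\tau+3Q^{-35}\le\tau/(20Q).$$

For $i=n$, the claim follows from (H1). Let $i<n$. By (13), there are $x'=X_{i+1}(\omega,\xi')$ and $y'\in S(x')$ with $2^{-i}|y'|\le CQ^7$. Put $\vartheta=\tau/(1+(i+1)\tau)\ge\tau/2$, and define $x''$ by $x=(1-\vartheta)x'+\vartheta x''$. Then

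$$\vartheta(x''-c)=x-m_i+(1-\vartheta)(i+1)\tau B\xi' ,$$

so that $|x''-c|\le1/(10Q)+4aQn\le1/(4Q)$. Thus $|S|\le Q$ on $B(x'',1/(4Q))$, and $x\in[x'',x']$. Now (6) gives $2^{-i}|S(x)|\le CQ^{13}$, which proves (12).

In particular, every selection at every point of $\mathcal N$ satisfies

$$|e|\le2Q^{20}\tau\le\varepsilon . \tag{14}$$

**Step 3: $G$ is $Q^{65}$-Lipschitz on $\mathcal N$.** Since $\mathcal N$ is convex, it suffices to compare points $\omega',\omega''\in\mathcal N$ with $\Delta=6Q^{40}\|\omega'-\omega''\|<1/2$. Fix $i$, and let $t''$ be the last coordinate of $\omega''$. The affine map

$$\phi(\xi)=\xi-(i\tau B^{t''})^{-1}D_i(\xi)(\omega'-\omega'')$$

satisfies $X_i(\omega',\xi)=X_i(\omega'',\phi(\xi))$, and $|\phi(\xi)-\xi|\le\Delta$ on $\mathbb B$. Comparing support functions gives

$$(1-\Delta)\mathbb B\subset\phi(\mathbb B)\subset(1+\Delta)\mathbb B .$$

So the laws of $\xi$ and $\phi(\xi)$ differ by at most $2d\Delta$ in total variation.

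Let $\|v\|=1$ and $f(\xi)=2^{-i}\sigma_S(X_i(\omega'',\xi),D_i(\xi)v)$. By (12), $|f|\le CQ^{19}$ on $\mathbb B\cup\phi(\mathbb B)$. The $i$-th term of the sum in (9) equals $\mathbb Ef(\xi)$ at $\omega''$. At $\omega'$ it is within $Q^{14}\Delta$ of $\mathbb Ef(\phi(\xi))$, because $|D_i(\phi(\xi))v-D_i(\xi)v|\le\Delta$. The two terms therefore differ by at most $CQ^{20}\Delta$. Summing over $i$ and multiplying by $Q^3$ gives $CQ^{64}\|\omega'-\omega''\|$. The affine part of $G$ is $1$-Lipschitz, so the assertion follows.

**Step 4: descent.** Put $r_k=\operatorname{dist}(0,G(\omega_k))$. We show by induction that $\omega_k$ is admissible and that

$$r_k+(1-2\varepsilon)kQ^{-150}\le1+3\varepsilon . \tag{15}$$

For $k=0$, this follows from (H2), (H4), (11) and (14).

Suppose the algorithm does not stop at $\omega_k$. Then $r_k\ge Q^{-13}$, and the unit direction of the step is accurate to within $Q^{-70}$. Apply Lemma 2.2 with $\mu=1-\varepsilon$, $\Lambda=Q^{65}$ and $\ell=Q^{-150}$. It gives $r_{k+1}\le r_k-(1-2\varepsilon)\ell$, so (15) holds for $k+1$.

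Write $\omega_{k+1}=(z,t)$. By (15), $\|\omega_{k+1}-\omega_0\|\le2$, and hence $|z|\le3Q^5$. The bound (14) applies at $\omega_{k+1}$, because this point lies in the neighbourhood $\mathcal N$ of $\omega_k$. From (11), (14) and (15),

$$|t-1|+(1-2\varepsilon)|t|\le1+4\varepsilon .$$

This forces $-4\varepsilon\le t\le1+4\varepsilon$. Finally, $r_{k+1}\le2$ and (11) give a selection with $|\bar y|\le1$. Thus $\omega_{k+1}$ is admissible.

By (15), the algorithm stops within $2Q^{150}$ steps. By (10), its output satisfies $|z-z^0|_*\le4Q^{-3/2}\le1/Q$.

**Step 5: the output.** At termination $r_k\le Q^{-12}$. By (11) and (14), $|t-1|\le Q^{-3}$, which gives the required bounds on $c^t$ and $B^t$. There is also a selection with $|\bar y+\lambda z|\le\lambda$, and (13) applies to it.

Take the zero $s$ given by Theorem 3.1 for the point $z$. By (H1), $|s|\le K$. Since $|X_i-z|\le Q^{-23}$, inequality (4) gives

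$$|X_i-s|_*^2\le\langle y_i,z-s\rangle+Q^{-23}(|y_i|+1).$$

Multiply by $2^{-i}(1+i\tau)$, take expectations and sum. Using (13), we find

$$\tfrac12\big(|z-s|_*-Q^{-23}\big)_+^2\le\langle\bar y,z-s\rangle+\lambda\le\lambda\big(-|z|^2+(K+1)|z|+K+1\big).$$

The left side is nonnegative, so $|z|\le K+2$ and $|\bar y|\le\lambda(K+3)$. The right side is at most $\lambda(K+2)^2\le Q^{-12}$, so $|z-s|_*\le1/Q$.

**Step 6: cost.** The set $G(\omega_k)$ is the expectation of a random compact convex set. By (12), this random set lies in a ball whose radius $H$ is polynomial in $Q$. Let $\hat G$ be the Minkowski average of fresh independent samples.

Apply Hoeffding's inequality to the support functions on a net of the unit sphere. It shows that $\mathrm{poly}(Q,1/\zeta,\log(1/\pi'))$ samples give $M(\hat G,G(\omega_k))\le\zeta$ with probability at least $1-\pi'$. The least norm points of the two sets then differ by at most $\sqrt{2H\zeta}$, as one sees by adding their variational inequalities.

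A linear function is maximized over $\hat G$ with $n$ oracle calls per sample. After $j$ Frank-Wolfe steps for the squared norm [12], we are within $CH/\sqrt j$ of the least norm point of $\hat G$. Taking $1/\zeta$ and $j$ polynomial in $Q$ produces $\tilde m$. A union bound over the steps completes the proof. □

### III. The complete method

**Algorithm 4.3.** *Put $R_j=2^{J-j}$. Start with $x_0=b_0=0$, $A_0=DI$ and $(z,c,B)=(0,0,aI)$. As the points $x_j$ are produced, define*

$$T_j(x)=T(x)+\sum_{i=1}^j\frac{x-x_{i-1}}{R_i},\qquad S_j(x)=R_j^{-1}A_j^TT_j(b_j+A_jx).$$

*For $j=0,\dots,J-1$, perform the following steps.*

*(i) Apply Algorithm 4.1 to $(b_j,A_j)$, $x_j$ and $R_{j+1}$. Call the result $(b_{j+1},A_{j+1})$.*

*(ii) Put $\Gamma=A_{j+1}^{-1}A_j$ and $\chi(x)=A_{j+1}^{-1}(b_j+A_jx-b_{j+1})$. Set*

$$z^0=\chi(z),\qquad c^0=\chi(c),\qquad B^0=(\Gamma B^2\Gamma^T)^{1/2}.$$

*(iii) Apply Algorithm 4.2 to $S_{j+1}$ and this triple, with $|p|_*=|A_{j+1}p|/R_{j+1}$. Call the result $(z,c,B)$, and put $x_{j+1}=b_{j+1}+A_{j+1}z$.*

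*Return $x_J$.*

We state the main result in the original scaling.

**Theorem 4.1.** *Let Assumption 2.1 hold with $\alpha>0$, and let $\delta>0$ and $0<\pi<1$. With probability at least $1-\pi$, Algorithm 4.3 returns a point $x$ with $\operatorname{dist}(0,T(x))\le\delta$. Its cost is bounded by a fixed polynomial in*

$$d,\qquad\frac w\delta,\qquad\log\frac L\alpha,\qquad\log\Big(2+\frac r\delta\Big),\qquad\log\frac1\pi .$$

*Proof.* We use the normalization made at the start of this section. Run each call of Algorithm 4.2 with failure probability $\pi/J$, and abort if a step bound of Lemma 4.1 or Lemma 4.2 is exceeded. The cost is then as stated. Assume that no call fails. Put

$$\Sigma_0=\{x:\operatorname{dist}(0,T(x))\le5\},\qquad\Sigma_j=\Sigma_0\cap B(x_{j-1},2R_j)\quad(j\ge1).$$

We prove the following statements by induction on $j$.

(a) $(b_j,A_j)$ is an $R_j$-frame for $\Sigma_j$, and $|S_j|\le30$ on $\mathbb B$.

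(b) The current triple $(z,c,B)$ is balanced for $S_j$.

(c) $T_j$ has a zero within $R_j/Q$ of $x_j$, and $|x_i-x_{i-1}|\le R_i/Q$ for $1\le i\le j$.

For $x\in\Sigma_0$, we have $6|x|\ge\sigma_T(x,x)\ge\alpha|x|^2-r|x|$. Hence $\Sigma_0\subset D\mathbb B$. On this ball $|T|\le2D$, and $R_0\ge D^2/\lambda$, so $|S_0|\le2\lambda$ on $\mathbb B$. Theorem 3.1 gives a zero of $T$, which lies in $\Sigma_0$. This proves (a)–(c) for $j=0$.

Assume (a)–(c) for $j$, and write $R=R_{j+1}$ and $A=A_{j+1}$. By (c), $\Sigma_{j+1}\subset\Sigma_j$ and $|x_j-x_{i-1}|\le2R_i/Q$ for $i\le j+1$. Consequently,

$$\Big|\sum_{i=1}^{j+1}\frac{x-x_{i-1}}{R_i}\Big|\le\frac{2|x-x_j|}R+\frac{2J}Q\le\frac{2|x-x_j|}R+1. \tag{16}$$

The operator $T_{j+1}$ is thin for the norm $R^{-1/2}|\cdot|$, so it has a zero. Let $s'$ be any of its zeros, and let $s$ be the zero of $T_j$ in (c). Then $T_{j+1}(s)$ contains $(s-x_j)/R$, whose norm is at most $2/Q$. By (3), $|s-s'|\le(1+2/Q)R$, so $|s'-x_j|\le2R$. By (16), $s'\in\Sigma_{j+1}$.

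Thus $\Sigma_{j+1}$ is nonempty and contains all zeros of $T_{j+1}$. Lemma 4.1 and (16) now give (a) for $j+1$. They also give

$$\|\Gamma^{-1}\|\le K/4,\qquad\|\Gamma\|\le CK^2,\qquad|\chi(0)|\le K\|\Gamma\| .$$

We verify the hypotheses of Lemma 4.2 for $S=S_{j+1}$. Since $\|A\|\le R$, this operator is thin for $|p|_*=|Ap|/R\le|p|$. Its Lipschitz constant is at most $R+2$, and $|S(0)|\le30$. Its zeros lie in $K\mathbb B$ by (a). Hence (H1) holds.

We have $|z^0|,|c^0|\le CK^3$. The spectrum of $B^0$ lies in $[2a/K,CK^2a]$. Hence (H2) holds.

The definitions give

$$S(\chi(x))=2\Gamma^{-T}S_j(x)+R^{-2}A^TA(\chi(x)-z^0). \tag{17}$$

For $|x|\le1$, the last term has norm at most $|A_j(x-z)|/R\le2(K+3)$. So $|S|\le CK$ on $\chi(\mathbb B)$, which contains $B(c^0,2/K)$. A point within $1/K$ of $[c^0,0]$ lies on a segment $[c^0+v,v]$ with $|v|\le1/K$. Apply (6) with the ball $B(c^0+v,1/K)$ and the endpoint $v\in\mathbb B$. It shows that $|S|\le CK^5\le Q$ at such a point. Hence (H3) holds.

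The random points $\chi(c+B\xi)$ and $c^0+B^0\xi$ have the same law. Averaging (17) as in (8) gives

$$\operatorname{dist}(0,\bar S(z^0;c^0,B^0))\le\tfrac K2\lambda(K+3)+2n\tau|z^0-c^0|\le\lambda Q .$$

Hence (H4) holds. Lemma 4.2 now gives (b) and (c) for $j+1$.

Finally, $R_J=1$. By (c), there is a zero $s$ of $T_J$ with $|s-x_J|\le1/Q$ and $|s-x_{i-1}|\le3R_i/Q$ for all $i\le J$. Hence $\operatorname{dist}(0,T(s))\le3J/Q$. Since $L=1$,

$$\operatorname{dist}(0,T(x_J))\le(3J+1)/Q\le\delta. \qquad\square$$

In the remaining statements, each algorithm is randomized and succeeds with probability at least $1-\pi$. The polynomial dependence on $\log(1/\pi)$ is understood. Special case I of Section 2 gives the following result.

**Corollary 4.1.** *Let $F$ be a $\theta$-contraction of the Euclidean space $\mathbb R^d$ with compact convex values of diameter at most $w$, and let $\operatorname{dist}(0,F(0))\le r$. A point with $\operatorname{dist}(x,F(x))\le\delta$ can be found at a cost polynomial in $d$, $w/\delta$, $\log\frac1{1-\theta}$ and $\log(2+r/\delta)$.*

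For variational inequalities on bounded sets, strong monotonicity is not needed.

**Corollary 4.2.** *Let Assumption 2.1 hold with $\alpha=0$ and $L>0$. Let $\Omega\subset B(0,\varrho)$ be nonempty, closed and convex, with a projection oracle and normal cone $N_\Omega$. A point $u\in\Omega$ with*

$$\operatorname{dist}(0,T(u)+N_\Omega(u))\le\delta$$

*can be found at a cost polynomial in $d$, $w/\delta$ and $\log(2+(r+L\varrho)/\delta)$.*

*Proof.* Put $\mu=\delta/(3\varrho)$, $H=r+w+L\varrho+\delta$ and $\Lambda=L+3LH/\delta$. Apply Theorem 4.1 to $T+\mu I+\Lambda(I-P_\Omega)$ with accuracy $\delta/3$. For the output $x$ and $u=P_\Omega x$, some $y\in T(x)$ satisfies

$$|y+\mu u+(\mu+\Lambda)(x-u)|\le\delta/3 .$$

Since $|y|\le r+w+L\varrho+L|x-u|$, we get $(\Lambda-L)|x-u|\le H$. So $y$ is within $L|x-u|\le\delta/3$ of $T(u)$. It remains to note that $x-u\in N_\Omega(u)$ and $|\mu u|\le\delta/3$. □

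## 5. Wiener-Hopf Equations Technique

Let $U,V$ be operators on $\mathbb R^d$ with nonempty compact values. Let $N$ be a continuous bifunction, let $h_1,h_2$ be single valued, and let each $\Omega(u)$ be nonempty, closed and convex. Put $Y(u)=N(U(u),V(u))$, and fix $\rho>0$.

We take the problem of [14] in the form of [14, Lemma 3.1]. It asks for $u$ and $y\in Y(u)$ such that $h_2(u)\in\Omega(u)$ and

$$\langle\rho y+h_2(u)-h_1(u),\,v-h_2(u)\rangle\ge0\qquad\text{for all }v\in\Omega(u). \tag{18}$$

**Assumption 5.1.** *We have $|P_{\Omega(u)}z-P_{\Omega(v)}z|\le\nu|u-v|$ for all $u,v,z$. The maps $I-h_1$, $I-h_2$ and $I-\rho Y$ are Lipschitz with constants $k_1$, $k_2$ and $k_3$, the last one for $M$. Moreover,*

$$\theta=\nu+k_1+k_2+k_3<1 .$$

The hypotheses of [14, Theorem 3.1] imply this assumption with the same $\theta$, by the estimates (25)–(28) there.

The fixed point map of [14] applies a projection to $Y(u)$, and this can destroy convexity. The Wiener-Hopf form preserves it. For each $z$, Banach's theorem gives a unique $u=u(z)$ with

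$$h_2(u)=P_{\Omega(u)}z. \tag{19}$$

Solving (19) is the first step of [14, Algorithm 5.1]. For fixed $\Omega$ and $h_2=I$, it is a single projection. Here an oracle call consists of solving (19), evaluating $h_1(u)$, and maximizing a linear function over $Y(u)$.

**Theorem 5.1.** *Let Assumption 5.1 hold, and let $\operatorname{diam}Y(u)\le w$ for all $u$. Suppose that $\operatorname{dist}(h_1(u(0))/\rho,\,Y(u(0)))\le r$. At a cost polynomial in $d$, $w/\delta$, $\log\frac1{1-\theta}$ and $\log(2+r/\delta)$, one can find $u$ with $h_2(u)\in\Omega(u)$ that satisfies (18) for some $y$ with*

$$\operatorname{dist}(y,\operatorname{conv}Y(u))\le\delta .$$

*If $Y(u)$ is convex, then $\operatorname{dist}(y,Y(u))\le\delta$. In general, $\operatorname{dist}(y,Y(u))\le\delta+w/\sqrt2$.*

*Proof.* From $u=u-h_2(u)+P_{\Omega(u)}z$, we see that $u(\cdot)$ is Lipschitz with constant $1/(1-\nu-k_2)$. Taking convex hulls does not increase $M$. Therefore

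$$F(z)=h_1(u(z))-\rho\operatorname{conv}Y(u(z))$$

is a convex valued contraction with constant $(k_1+k_3)/(1-\nu-k_2)\le\theta$. Its values have diameter at most $\rho w$.

Corollary 4.1 gives $z$ with $\operatorname{dist}(z,F(z))\le\rho\delta$. Put $u=u(z)$ and $y=(h_1(u)-z)/\rho$. Then $y$ is within $\delta$ of $\operatorname{conv}Y(u)$, and (19) is equivalent to (18) together with $h_2(u)\in\Omega(u)$.

For the last assertion, let $\bar y=\sum_it_iy_i$ be a convex combination of points of $Y(u)$. Then

$$\sum_it_i|y_i-\bar y|^2=\tfrac12\sum_{i,j}t_it_j|y_i-y_j|^2\le w^2/2 ,$$

so some $y_i$ is within $w/\sqrt2$ of $\bar y$. □

## 6. Conclusion

The exponential advantage of cutting planes over fixed point iteration extends to Euclidean contractions with convex values of bounded diameter, at any accuracy that is a fixed or inverse polynomial fraction of that diameter. The same holds for relaxed monotone variational inequalities under Assumption 2.1. In the oracle model of Section 5, it also holds for the quasi variational inequalities of [14] with such values. This gives one answer to the comparison question raised there.

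We have not proved that the dependence on $w/\delta$ can be made logarithmic. For nonconvex values, we solve only the convexified problem to arbitrary accuracy. Settling the first point, and lowering the degree of the polynomial, are natural next steps.
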